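# The direction of the horizon vector determines the convergence rate of the alternating direction conic trust region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction trust region method of Zhu, Ni and Dang minimizes a conic model first along its horizon vector and then over the orthogonal hyperplane. Interpolation fixes only one component of the horizon vector, and we ask in which direction this vector should point. If it points along the previous gradient, as in the original method, then convergence is only linear on an open set of starts, even with exact Hessians. If it points along the previous step, then the method carries out a hidden inverse iteration. For this choice we find a Lyapunov function and classify the rates of the limiting iteration in every dimension. For almost every start, the $k$th contraction factor is of exact order $(\lambda_1/\lambda_2)^k$, where $\lambda_1<\lambda_2$ are the two smallest distinct eigenvalues of the Hessian. Local superlinear convergence for smooth functions follows, with exact Hessians and, under a simple safeguard, with BFGS updates.

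## 1. Introduction

This paper concerns the unconstrained problem
$$\min_{x\in\mathbb R^n} f(x)\tag{1.1}$$
near a nondegenerate local minimizer $x_*$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $s_k=x_{k+1}-x_k$, and $\|\cdot\|$ is the Euclidean norm.

Conic models for (1.1) go back to Davidon [2]. Sorensen [3] proved superlinear convergence of a method based on them, and Di and Sun [4] combined them with trust regions. In the form given by Ni [5], the subproblem is
$$\min_s\ \phi_k(s)=\frac{g_k^Ts}{1-a_k^Ts}+\frac{s^TB_ks}{2(1-a_k^Ts)^2}\quad\text{s.t.}\quad\|s\|\le\Delta_k,\quad|1-a_k^Ts|\ge\varepsilon_0.\tag{1.2}$$
Here $0<\varepsilon_0<1$, the matrix $B_k$ is symmetric positive definite, and $a_k$ is the horizon vector.

Zhu, Ni and Dang [1] solve (1.2) approximately by two searches. We recall their procedure, dropping the index $k$ and writing $a=\alpha u$ with $\|u\|=1$. We call one execution of it a *sweep*.

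**Algorithm 1.1**

Step 1. Find $\tau_*$ that minimizes $\phi(\tau u)$ subject to the constraints of (1.2).

Step 2. Apply the dogleg method to the quadratic function $y\mapsto\phi(\tau_*u+y)$ on the set where $u^Ty=0$ and $\|y\|^2\le\Delta^2-\tau_*^2$. With the result $y_*$, return $s=\tau_*u+y_*$.

Interpolation puts a single condition on the horizon vector, namely
$$a_{k+1}^Ts_k=\pm(1-\vartheta_k),\qquad\vartheta_k=\frac{f_k-f_{k+1}+\sqrt{(f_k-f_{k+1})^2-(g_k^Ts_k)(g_{k+1}^Ts_k)}}{-g_k^Ts_k},\tag{1.3}$$
where $\vartheta_k=1$ if the radicand is not positive. Matching the value and slope of $f$ at $x_k$ gives the lower sign, while [1] uses the upper one. Our results hold for both.

The direction of $a_{k+1}$ is therefore free. Gradients and the previous step are both mentioned in [1] as customary choices, which leads to the rules
$$\text{(G)}\quad u_{k+1}=g_k/\|g_k\|,\qquad\qquad\text{(S)}\quad u_{k+1}=s_k/\|s_k\|.$$
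The algorithm of [1] uses (G). Rule (S) gives the shortest vector satisfying (1.3).

When (1.2) is solved exactly, a bounded horizon vector only rescales the quasi-Newton step near $x_*$, and its direction hardly matters. In Algorithm 1.1, however, it also decides how the space is split. This raises the question of the present paper: *in which direction should the horizon vector point?*

Let $\lambda_1<\dots<\lambda_p$, $p\ge2$, be the distinct eigenvalues of $\nabla^2f(x_*)$. We obtain the following answer.

1. Under (G) the gradients alternate between two lines. Convergence is only linear on an open set of starts, with exact Hessians and also with the BFGS update of [1] (Theorems 2.1 and 3.1).
2. Under (S), consider the iteration obtained in the limit $x_k\to x_*$, with $u_0^Tg_0\ne0$. Its contraction factor tends to $0$ or to one of the numbers $(\lambda_j-\lambda_i)/(\lambda_j+\lambda_i)$, $i<j$. Each nonzero value occurs, but only on a null set. Almost every start gives $\|g_k\|=(\lambda_1/\lambda_2)^{k^2/2+O(k)}$ (Theorems 2.2 and 2.3).
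3. For smooth $f$ and exact Hessians, this rate holds for a proportion of starts that tends to one near $x_*$. With a tolerance in the test $a_k^Tg_k=0$ of [1], every local run under (S) converges R-superlinearly, also with BFGS updates (Theorems 3.2 and 3.3).

The rate of convergence is left open in [1], and we know of no later result on the local rate of this method.

The closest analysis is Akaike's [6]. He used a monotone quantity to show that the normalized gradients of steepest descent approach a two-cycle; see [7, 8] for restarted conjugate gradients. We borrow this strategy, but our monotone quantity is different, and here the slow two-cycles are almost never approached.

Upper bounds of the form $c^{k^2}$ are known for greedy quasi-Newton methods [9], where they come from the convergence of the matrices. Our estimate is two-sided and holds with a fixed matrix. In particular, superlinear convergence with Q-order one, obtained for BFGS in [10] by a special construction, is typical under (S).

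Section 2 studies the limiting iteration. Section 3 treats the full algorithm, and Section 4 gives a small example.

## 2. The alternating direction search near a minimizer

Let $H$ be symmetric positive definite, with distinct eigenvalues $\lambda_1<\dots<\lambda_p$, $p\ge2$. Denote its eigenspaces by $E_l$ and the orthogonal projections onto them by $P_l$. Put $\rho=\lambda_1/\lambda_2$.

Let $\Sigma$ be the manifold of pairs of unit vectors in $\mathbb R^n$, with surface measure. We use repeatedly that a nonzero real analytic function on a connected manifold vanishes only on a null set.

For a unit vector $u$ and a positive definite $B$, define
$$R_B(u)=u^TBu,\qquad r_B(u)=Bu-R_B(u)u,\qquad G_B(u)=B-u\,r_B(u)^T.$$
We omit the subscript when $B=H$. With respect to $\mathbb Ru\oplus u^\perp$, the matrix $G_B(u)$ is the block lower triangular part of $B$. If $H^0$ is the block diagonal part of $H$, then
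$$s^TG(u)s=\tfrac12s^T(H+H^0)s\ge\lambda_1\|s\|^2,\qquad\|G(u)\|\le2\lambda_p.\tag{2.1}$$

**Lemma 2.1.** *Let $\mu=1-a^Tg/R_B(u)$ and*
$$s=-\mu^{-1}G_B(u)^{-1}g.\tag{2.2}$$
*If $0<\mu\le1/\varepsilon_0$ and $\|s\|<\Delta$, then Algorithm 1.1 returns $s$.*

*Proof.* In the variable $v=s/(1-a^Ts)$ we have $\phi=g^Tv+\frac12v^TBv$ and $s=v/(1+a^Tv)$. Ignore the constraints for the moment. Step 1 gives $u^Tv=-u^Tg/R_B(u)$. Step 2 keeps $u^Tv$ fixed and makes $g+Bv$ parallel to $u$.

These two conditions say that $G_B(u)v=-g$, and they give $1+a^Tv=\mu$. This yields (2.2). Since $1-a^Ts=1/\mu$ and $\|s\|^2=\tau_*^2+\|y_*\|^2$, both unconstrained minimizers are feasible. ∎

Near $x_*$ we have $\mu=1+O(\|g\|)$. Thus the length of $a$ disappears in the limit, but its direction does not. We are led to the *limiting iteration*
$$s_k=-G(u_k)^{-1}g_k,\qquad g_{k+1}=g_k+Hs_k=\big(r(u_k)^Ts_k\big)u_k.\tag{2.3}$$
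Put $e_k=H^{-1}g_k$ and $\|e\|_H^2=e^THe$. By (2.1), there is a constant $c<1$, depending only on $H$, such that
$$\|e_{k+1}\|_H^2=\|e_k\|_H^2-s_k^TH^0s_k\le c\|e_k\|_H^2.\tag{2.4}$$
The *state* of the iteration is the pair $(g_k/\|g_k\|,u_k)\in\Sigma$. At the state $(w,u)$, the contraction factor $\|g_{k+1}\|/\|g_k\|$ equals
$$\gamma(w,u)=|r(u)^TG(u)^{-1}w|.$$
It does not depend on the signs of $w$ and $u$.

**Theorem 2.1.** *Let (2.3) start at $(w,u)$ and use rule (G). Then $\|g_{k+2}\|=\Gamma\|g_k\|$ for all $k$, where $\Gamma=\gamma(w,u)\gamma(u,w)<1$. For almost every $(w,u)$ we have $\Gamma>0$. The continuous function $\Gamma$ attains the value $\big(\frac{\lambda_p-\lambda_1}{\lambda_p+\lambda_1}\big)^2$.*

*Proof.* By (2.3) and (G), each iteration swaps the two entries of the state, up to signs. This gives the formula, and (2.4) gives $\Gamma<1$.

Take unit vectors $v\in E_1$ and $v'\in E_p$, and let $w,u=(v\pm v')/\sqrt2$. Then $r(u)=-\frac12(\lambda_p-\lambda_1)w$ and $G(u)w=\frac12(\lambda_p+\lambda_1)w$, and likewise with $w$ and $u$ exchanged. This gives the stated value. It also shows that the analytic function $\Gamma^2$ is nonzero. ∎

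The current gradient is no cure. If $u_k=g_k/\|g_k\|$, then (2.3) keeps the gradient on one line $\mathbb Rw$. From $w^Ts_k=-w^Tg_k/R(w)$ we find the constant factor $1-[(w^THw)(w^TH^{-1}w)]^{-1}$, which vanishes only at eigenvectors.

For the rest of this section we use rule (S). Up to signs, the state is then updated by the map
$$T(w,u)=\Big(u,\ \frac{G(u)^{-1}w}{\|G(u)^{-1}w\|}\Big),$$
which is an analytic diffeomorphism of $\Sigma$. For $X\in\Sigma$ write $T^kX=(u_{k-1},u_k)$, and put
$$R_k=R(u_k),\quad r_k=r(u_k),\quad c_k=u_{k-1}^Tu_k,\quad d_k=u_{k+1}-u_{k-1},$$
$$\beta_k=r_k^Tu_{k+1},\qquad\theta_k=\|G(u_k)u_{k+1}\|\in[\lambda_1,2\lambda_p].$$
The definition of $T$ then reads
$$Hu_{k+1}=\theta_ku_{k-1}+\beta_ku_k,\qquad\gamma_k:=\gamma(T^kX)=|\beta_k|/\theta_k.\tag{2.5}$$
When $\beta_k$ is small, (2.5) is a pair of interleaved inverse iterations.

Multiplying (2.5) by $u_k^T$ gives
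$$\theta_kc_k=R_kc_{k+1},\tag{2.6}$$
so all the $c_k$ have the same sign. By (2.1) we also have $\chi_k:=u_{k-1}^Tu_{k+1}>0$. The next lemma is the basis of the global analysis of $T$.

**Lemma 2.2.** *Let $L_k=\frac12(R_{k-1}^2+R_k^2)+\|r_k\|^2$ and $\ell_k=L_k-L_{k+1}$. Then*
$$\ell_k\ge\tfrac12\lambda_1^2\|d_k\|^2+\|r_k-\beta_ku_{k+1}\|^2+\beta_k^2c_k^2.\tag{2.7}$$
*In particular, $\sum_{k\ge0}\ell_k\le2\lambda_p^2$.*

*Proof.* Let $m_k=u_{k-1}^THu_{k+1}=\theta_k+\beta_kc_k$. By (2.5),
$$R_{k+1}^2+\|r_{k+1}\|^2=\|Hu_{k+1}\|^2=m_k^2+\beta_k^2(1-c_k^2).$$
Hence
$$\ell_k=\Big[\tfrac12(R_{k-1}^2+R_{k+1}^2)-m_k^2\Big]+\Big[\|r_k\|^2-\beta_k^2\Big]+\beta_k^2c_k^2.$$
The second bracket equals $\|r_k-\beta_ku_{k+1}\|^2$. The first is at least
$$\tfrac14(R_{k-1}+R_{k+1})^2-m_k^2=\tfrac14\|d_k\|_H^2\,\|u_{k+1}+u_{k-1}\|_H^2.$$
Since $\chi_k>0$, we have $\|u_{k+1}+u_{k-1}\|^2\ge2$, and (2.7) follows. Finally, $0\le L_k\le2\lambda_p^2$. ∎

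Let $Z_{ii}$ be the set of pairs of unit vectors in $E_i$. For $i<j$, an *$(i,j)$-plane* is a plane spanned by a vector of $E_i$ and a vector of $E_j$. Let $Z_{ij}$ be the set of orthonormal bases of $(i,j)$-planes.

**Lemma 2.3.** *For every $X\in\Sigma$ there are $i\le j$ such that $\operatorname{dist}(T^kX,Z_{ij})\to0$.*

*Proof.* Let $(w,u)$ be a limit point of the orbit. By (2.7), used at two consecutive indices, $r(u)\in\mathbb Rw$ and $r(w)\in\mathbb Ru$.

If $w^Tu\neq0$, then both residuals vanish, because $r(u)\perp u$ and $r(w)\perp w$. So $w$ and $u$ are eigenvectors for the same eigenvalue. If $w^Tu=0$, then $w$ and $u$ form an orthonormal basis of an invariant plane. In both cases $(w,u)$ lies in some $Z_{ij}$.

The sets $Z_{ij}$ are compact, disjoint and invariant under swapping the two entries. Since $d_k\to0$, the orbit approaches only one of them. ∎

We now examine the orbits that approach $Z_{ij}$ with $i<j$. Replacing $w$ by $-w$ changes only signs along the orbit, so if $c_0\ne0$ we may assume $c_0>0$. Put
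$$q_k=c_k/R_k,\qquad D_k=R_k-R_{k-1},\qquad b=\tfrac12(\lambda_j-\lambda_i),\qquad\theta=\tfrac12(\lambda_j+\lambda_i).$$

**Lemma 2.4.** *Suppose that $c_0>0$ and that the orbit approaches $Z_{ij}$, $i<j$. Then*
$$D_k\to0,\qquad\beta_k\to b,\qquad\theta_k\to\theta,\qquad kq_k\to1/b.$$
*Moreover, $u_k$ approaches a fixed $(i,j)$-plane exponentially fast, and $T^{2m}X$ converges.*

*Proof.* (1) We first derive relations that hold along every orbit with $c_0>0$. Multiplying (2.5) by $u_{k+1}^T$ gives $R_{k+1}=\theta_k\chi_k+\beta_kc_{k+1}$. Dividing by $c_{k+1}$ and using (2.6), we get
$$\frac1{q_{k+1}}=\frac{\chi_k}{q_k}+\beta_k.\tag{2.8}$$
Here $\chi_k=1-\frac12\|d_k\|^2$. The ratio $q_{k+1}/q_k=\theta_k/R_{k+1}$ lies between two positive constants. With $t_k=\beta_kq_{k+1}$ we therefore have
$$q_{k+1}/q_k=1-t_k+O(\|d_k\|^2).\tag{2.9}$$

The number $m_k$ from Lemma 2.2 has the two expressions
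$$m_k=\tfrac12(R_{k-1}+R_{k+1})+O(\|d_k\|^2),\qquad m_k=R_{k+1}-\beta_k(c_{k+1}-c_k)+O(\|d_k\|^2).$$
Also $\beta_kc_{k+1}=t_kR_{k+1}$, and (2.9) gives $\beta_kc_k=t_kR_k+O(t_k^2+\|d_k\|^2)$. Comparing the two expressions yields
$$D_{k+1}+D_k=2t_kD_{k+1}+O(t_k^2+\|d_k\|^2).$$
Together with (2.9), this gives
$$q_{k+1}^2D_{k+1}+q_k^2D_k=O\big(q_k^2(t_k^2+\|d_k\|^2)\big).\tag{2.10}$$
Since $u_k^T(r_k-\beta_ku_{k+1})=-t_kR_{k+1}$, the right side of (2.10) is $O(q_k^2\ell_k)$ by (2.7).

(2) Because the orbit approaches $Z_{ij}$ and $d_k\to0$, we have
$$q_k\to0,\qquad R_{k-1}+R_k\to2\theta,\qquad\tfrac14D_k^2+\beta_k^2\to b^2,\qquad\beta_k-\beta_{k-1}\to0.\tag{2.11}$$
The product $\prod_m\chi_m$ has a positive limit by Lemma 2.2. Put $\tilde q_k=q_k\prod_{m<k}\chi_m$. Then (2.8) becomes
$$1/\tilde q_{k+1}-1/\tilde q_k=\beta_k\Big/\prod_{m\le k}\chi_m.\tag{2.12}$$

Call $k$ a *peak* if $\tilde q_k\ge\tilde q_m$ for all $m\ge k$. There are infinitely many peaks, since $\tilde q_k$ is positive and tends to zero. At a peak $k$, summing (2.10) from $k$ onward with alternating signs gives $|D_k|=O(\sum_{m\ge k}\ell_m)$. Also $\beta_k\ge0$ by (2.12).

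At every sufficiently large peak, (2.11) now gives $\beta_k\ge b/2$, and hence $\beta_{k-1}>0$. By (2.12), $k-1$ is then a peak as well. Thus all large $k$ are peaks, so $D_k\to0$ and $\beta_k\to b$. It follows that $R_k\to\theta$ and $\theta_k\to\theta$, and (2.12) gives $kq_k\to1/b$.

(3) We use the Poincaré–Perron theorem [11, Section 8.2] in the following form. Suppose that a scalar recurrence $\zeta_{k+1}=A_k\zeta_k+A'_k\zeta_{k-1}$, with $A_k'\ne0$, has convergent coefficients, and that the limiting characteristic roots have distinct moduli. Then it has a basis of two solutions whose ratios $\zeta_{k+1}/\zeta_k$ tend to the two roots.

By (2.5), each coordinate of $P_lu_k$ satisfies such a recurrence, with characteristic equation
$$\lambda_l\xi^2-b\xi-\theta=0.\tag{2.13}$$
Its roots are real and have distinct moduli. One of them has modulus one if and only if $l\in\{i,j\}$.

Since $u_k$ is bounded, no exponentially growing solution is present. So $P_lu_k$ decays exponentially for $l\ne i,j$. For $l=i,j$ it lies on a fixed line, up to an exponentially small term. This gives the required plane. That plane has only finitely many orthonormal bases with $D=0$, and $d_k\to0$. Hence $T^{2m}X$ converges. ∎

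The limit in Lemma 2.4 need not have an expanding direction, so linearization alone does not show that such orbits are rare. We use the standard invariant cone argument (see [12, Chapter 6]), with weights that depend on time.

**Lemma 2.5.** *For $i<j$, the set of $X$ with $c_0\ne0$ whose orbit approaches $Z_{ij}$ is nonempty and null.*

*Proof.* (1) *Coordinates.* Let $F=T^2$, and regard $D=R(u)-R(w)$ and $q=w^Tu/R(u)$ as functions on $\Sigma$. We may assume $c_0>0$. By Lemma 2.4, $F^mX$ converges to a point of the compact set
$$\mathcal K=\{(w,u)\in Z_{ij}:D=0,\ w^THu=b\}.$$
Fix $X_*\in\mathcal K$. Near $X_*$, the pairs that lie in a common $(i,j)$-plane form an $F$-invariant manifold $\mathcal N$. It has coordinates $(\nu,D,q)$, where $\nu$ specifies the plane.

The map $F$ fixes every point of $Z_{ij}$, so $d_k$ and $t_k$ are $O(q)$ on $\mathcal N$. By (2.9) and (2.10), $F$ acts on $\mathcal N$ by
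$$\nu'=\nu,\qquad D'=D+4\beta(D)qD+O(q^2),\qquad q'=q-2\beta(D)q^2+O(q^3).\tag{2.14}$$
Here $\beta(D)=(b^2-D^2/4)^{1/2}$, and the remainders are analytic functions of $(D,q)$. In particular, the derivative $F'(X_*)$ is the identity on the tangent space of $\mathcal N$.

Reflection in the plane of $X_*$ commutes with $T$ and preserves $\theta_k$, $\beta_k$, $D$ and $q$. These functions therefore have zero derivative along variations normal to that plane. By (2.5), the eigenvalues of $F'(X_*)$ on such variations are the squares of the roots of (2.13). There is one pair of them for each vector of an eigenbasis of the normal space.

Exactly $\dim E_i+\dim E_j-2$ of these eigenvalues have modulus one, and this is the dimension of $\nu$. The others define an invariant complement $W^s\oplus W^u$ of the tangent space of $\mathcal N$. The differentials of $D$ and $q$ vanish on this complement.

We can thus choose coordinates $(\nu,D,q,z^s,z^u)$ on $\Sigma$ near $X_*$ in which
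$$\mathcal N=\{z=0\},\qquad F'(X_*)=\operatorname{diag}(I,A^s,A^u).$$
In suitable norms, $\|A^sz^s\|\le(1-2\mu)\|z^s\|$ and $\|A^uz^u\|\ge(1+2\mu)\|z^u\|$ for some $\mu>0$. Put $\|z\|=\|z^s\|+\|z^u\|$. By (2.6), $q'$ is $q$ times a smooth function, so $\partial q'/\partial z=O(q)$.

(2) *The set is null.* Take a small $\eta>0$ and a small convex coordinate neighbourhood $U$ of $X_*$. Let $\mathcal S_N$ be the set of $X$ such that, for all $m\ge N$, the point $F^mX$ lies in $U$ and satisfies
$$|2bmq-1|\le\eta^2,\qquad|D|\le\eta^2,\qquad\|z\|\le m^{-4},\tag{2.15}$$
and such that $D\to0$ along the orbit. Finitely many sets $U$ cover $\mathcal K$. By Lemma 2.4, it suffices to show that $\mathcal S_N$ is null for all large $N$.

Take two points of $\mathcal S_N$. Let $\delta\nu,\delta D,\delta q,\delta z$ be the differences of the coordinates of their $m$th iterates. The bounds (2.15) hold on the segment joining these iterates. On this segment, (2.14) gives
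$$\frac{\partial D'}{\partial D}=1+\frac{2+O(\eta^2+m^{-1})}m,\qquad\frac{\partial D'}{\partial q}=O(\eta^2+m^{-1}),$$
$$\frac{\partial q'}{\partial q}=1-\frac{2+O(\eta^2+m^{-1})}m,\qquad\frac{\partial q'}{\partial D}=O(m^{-2}),\qquad\frac{\partial q'}{\partial z}=O(m^{-1}).$$
Also $\partial\nu'/\partial\nu=I+O(m^{-4})$, and all other derivatives with respect to $\nu$, $D$ and $q$ are $O(m^{-4})$. The remaining derivatives with respect to $z$ are as close as we wish to their values at $X_*$ if $U$ is small.

Define
$$V_m=|\delta D|+\|\delta z^u\|-\|\delta z^s\|-\eta m|\delta q|-(1+m^{-1})\|\delta\nu\|.$$
The mean value theorem gives the following bound, in which $o(1)\to0$ uniformly as $m\to\infty$:
$$\begin{aligned}V_{m+1}-V_m\ge{}&\frac{2-O(\eta)-o(1)}m|\delta D|+\big(\eta-O(\eta^2)-o(1)\big)|\delta q|\\&+\big(\mu-O(\eta)-o(1)\big)\|\delta z\|+\frac{1-o(1)}{m^2}\|\delta\nu\|.\end{aligned}$$
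For small $\eta$ and large $N$, the sequence $(V_m)_{m\ge N}$ is therefore nondecreasing. Since $V_m\le|\delta D|+\|\delta z^u\|\to0$, we get $V_N\le0$.

So on $F^N(\mathcal S_N)$ the coordinate $D$ is a Lipschitz function of $(\nu,q,z^s)$. Hence $F^N(\mathcal S_N)$ is null, and so is $\mathcal S_N$.

(3) *The set is nonempty.* In a fixed $(i,j)$-plane, consider the region $|D|\le\eta$, $0<q\le\eta'$, where $\eta'$ is much smaller than $\eta$. By (2.14), $q$ stays positive and decreases while an orbit remains in this region. A point with $D=\pm\eta$ leaves the region in one step, on the same side.

On the segment $q=\eta'$, the points that leave through $D>\eta$ and those that leave through $D<-\eta$ therefore form two disjoint nonempty open sets. By connectedness, some point never leaves. Along its orbit $q\to0$ by (2.14), so the orbit approaches $Z_{ij}$. ∎

**Theorem 2.2.** *Let $X=(w,u)\in\Sigma$ with $w^Tu\ne0$. Then $\gamma_k$ converges, and*
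$$\lim_{k\to\infty}\gamma_k\in\Big\{\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}:\ 1\le i\le j\le p\Big\}.$$
*Every value in this set occurs. For almost every $X$, the orbit approaches $Z_{11}$ and the limit is $0$.*

*Proof.* Apply Lemma 2.3. If $i<j$, then Lemmas 2.4 and 2.5 give the limit, its occurrence and the null set. If $i=j$, then $r_k\to0$, so $\beta_k\to0$, $\theta_k\to\lambda_i$ and $\gamma_k\to0$.

Suppose that $i=j>1$. By (2.5), two steps act on $(P_1u_{k-1},P_1u_k)$ by an invertible linear map that tends to $(\lambda_i/\lambda_1)I$. Boundedness forces $P_1w=P_1u=0$, and this defines a null set. ∎

**Theorem 2.3.** *There is an open set $\Omega\subset\Sigma$ of full measure with the following property. For every compact $K\subset\Omega$ there is $C\ge1$ such that*
$$C^{-1}\rho^k\le\gamma_k\le C\rho^k,\qquad|c_k|\ge C^{-1}\qquad(X\in K,\ k\ge0).\tag{2.16}$$
*In particular, under rule (S), almost every start of (2.3) gives $\|g_k\|=\rho^{k^2/2+O(k)}\|g_0\|$.*

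*Proof.* (1) Near $Z_{11}$ we use coordinates $(\nu,\zeta)$. Here $\zeta=(\zeta_w,\zeta_u)$ consists of the components of $w$ and $u$ in $E_1^\perp$, and $\nu$ specifies the directions of $P_1w$ and $P_1u$. With $\hat H=H-\lambda_1I$,
$$r(w)^Tu=\zeta_w^T\hat H\big(\zeta_u-(w^Tu)\zeta_w\big).\tag{2.17}$$
The map $T$ preserves $Z_{11}$. Hence $\beta_k=O(\|\zeta\|^2)$ and $\theta_k=\|Hu_{k+1}-\beta_ku_k\|=\lambda_1+O(\|\zeta\|^2)$. By (2.5),
$$F(\nu,\zeta)=\big(\nu+O(\|\zeta\|^2),\ \lambda_1H^{-1}\zeta+O(\|\zeta\|^3)\big).$$
These estimates express the vanishing of Taylor coefficients. They therefore hold also for the holomorphic extension of $F$ near any point of $Z_{11}$.

The norm of $\lambda_1H^{-1}$ on $E_1^\perp$ is $\rho$. By induction, the iterates $(\nu_m,\zeta_m)$ of points in a small complex neighbourhood satisfy $\|\zeta_m\|\le2\rho^m\|\zeta\|$ and $\nu_m=\nu+O(\|\zeta\|^2)$. Summing the remainders shows that $\nu_m$ and $\rho^{-m}\zeta_m$ converge uniformly. The limit of the latter is $P_2\zeta+O(\|\zeta\|^3)$.

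Now evaluate (2.17) at $F^mX$. We find that $\rho^{-2m}\beta_{2m-1}$ converges uniformly to an analytic function
$$A(X)=(\lambda_2-\lambda_1)(P_2w)^T\big(P_2u-(w^Tu)P_2w\big)+O(\|\zeta\|^4).$$
Its quadratic part in $\zeta$ is nonzero. So the real zeros of $A$ near $Z_{11}$ form a null set.

(2) Let $\mathcal B$ be the set of $X$ whose orbit approaches $Z_{11}$. It is open by part (1), and it has full measure by Theorem 2.2. Every orbit in $\mathcal B$ enters the neighbourhoods used above. Thus $A=\lim\rho^{-2m}\beta_{2m-1}$ exists locally uniformly on $\mathcal B$. Since $A\circ F=\rho^2A$, its zeros in $\mathcal B$ form a null set.

Each set $\{\beta_k=0\}$ is also null, by Theorem 2.1 and because $T$ is a diffeomorphism. Define
$$\Omega=\{X\in\mathcal B:\ c_0\ne0,\ A(X)A(TX)\ne0,\ \beta_k\ne0\text{ for all }k\ge0\}.$$
This set has full measure. The limits $A(X)$ and $A(TX)$ control the odd and the even $\beta_k$, respectively. By locally uniform convergence, $\Omega$ is open and the bounds on $\gamma_k$ hold on its compact subsets.

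Finally, $c_{k+1}/c_k=\theta_k/R_k=1+O(\rho^k)$ uniformly on compact subsets. This gives the bound on $c_k$. ∎

## 3. The algorithm and its rate of convergence

We return to a general function $f$ and to the method of [1], with the rule for $u_k$ left open.

**Algorithm 3.1**

Step 0. Choose rule (G) or (S), a tolerance $\omega\in[0,1)$, and $\varepsilon_0,\eta_1\in(0,1)$. Choose $x_0$, $B_0$, $\Delta_0>0$, a unit vector $u_0$ and a scalar $\alpha_0$. Set $k=0$.

Step 1. If $g_k=0$, stop.

Step 2. If $|u_k^Tg_k|\le\omega\|g_k\|$, set $a_k=0$ and let $s_k$ be the dogleg step. Otherwise set $a_k=\alpha_ku_k$ and compute $s_k$ by a sweep.

Step 3. If $f_k-f(x_k+s_k)\le-\eta_1\phi_k(s_k)$, reduce $\Delta_k$ by a fixed factor and return to Step 2. Otherwise set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}\ge\Delta_k$.

Step 4. Obtain $u_{k+1}$ from the rule, and set $\alpha_{k+1}=\pm(1-\vartheta_k)/(u_{k+1}^Ts_k)$ as in (1.3). Compute $B_{k+1}$, increase $k$ and go to Step 1.

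We allow two choices of matrices. The first is $B_k=\nabla^2f(x_k)$. The second is the damped BFGS update of [1]. With $y_k=g_{k+1}-g_k$, it equals
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}\tag{3.1}$$
whenever $y_k^Ts_k\ge0.2\,s_k^TB_ks_k$.

With rule (G), BFGS updates and $\omega=0$, this is the algorithm ADCTR of [1] as long as $\alpha_k\ne0$. When $\alpha_k=0$ we still sweep, whereas ADCTR takes a dogleg step. We return to this point after Theorem 3.1.

**Assumption 3.1.** The function $f$ is $C^3$ near $x_*$, $\nabla f(x_*)=0$, and $H=\nabla^2f(x_*)$ is as in Section 2. Moreover $0<\|x_0-x_*\|\le\delta$ and $\|B_0-H\|\le\delta$.

Constants, and the thresholds for $\delta$, may depend on $f$, $\alpha_0$, $\Delta_0$, $\varepsilon_0$ and $\eta_1$. They do not depend on $k$. We write $\asymp$ for equality up to constant factors, and put
$$e_k=x_k-x_*,\qquad M_k=H^{-1/2}(B_k-H)H^{-1/2},\qquad\hat s_k=H^{1/2}s_k/\|s_k\|_H,$$
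$$\Pi_k=I-\hat s_k\hat s_k^T,\qquad\sigma_k=\|M_k\hat s_k\|,\qquad h_k=\sigma_k+\|e_k\|.$$
The BFGS part of the next lemma is the bounded deterioration argument of Broyden, Dennis and Moré [13].

**Lemma 3.1.** *Suppose that Assumption 3.1 holds with $\delta$ small. Then the following hold for either rule.*

*(1) Every trial step is accepted, and $\alpha_k$ is bounded. The step is given by (2.2) in a sweep and by $-B_k^{-1}g_k$ otherwise.*

*(2) We have $\|s_k\|\asymp\|g_k\|\asymp\|e_k\|$, and $\|e_{k+1}\|_H\le c'\|e_k\|_H$ for a constant $c'<1$.*

*(3) We have $\|M_k\|=O(\delta)$, and $h_k\to0$ if the run is infinite. For BFGS updates,*
$$M_{k+1}=\Pi_kM_k\Pi_k+O(\sigma_k^2+\|e_k\|).\tag{3.2}$$

*Proof.* We argue by induction. Suppose that $\Delta_k\ge\Delta_0$ and $|\alpha_k|\le\bar\alpha$, and that $\epsilon=\|M_k\|+(1+\bar\alpha)\|e_k\|$ is small. Lemma 2.1 gives the formula for a sweep, and a dogleg step equals $-B_k^{-1}g_k$. Up to a relative error $O(\epsilon)$, the step is therefore $-G(u_k)^{-1}He_k$ or $-e_k$. Now (2.1) and (2.4) give part (2), together with $-g_k^Ts_k\asymp\|s_k\|^2$.

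The actual and predicted reductions both equal
$$-g_k^Ts_k-\tfrac12s_k^THs_k+O(\epsilon)\|s_k\|^2\ \ge\ \big(\tfrac12\lambda_1-O(\epsilon)\big)\|s_k\|^2.$$
So their ratio is $1+O(\epsilon)$, and the step is accepted.

Put $p_0=g_k^Ts_k$ and $p_1=g_{k+1}^Ts_k$. Then $p_1-p_0\asymp\|s_k\|^2$ and $f_{k+1}-f_k=\frac12(p_0+p_1)+O(\|s_k\|^3)$. The square root in (1.3) is thus $\frac12(p_1-p_0)+O(\|s_k\|^3)$, so $\vartheta_k=1+O(\|s_k\|)$.

Both rules give $|u_{k+1}^Ts_k|\asymp\|s_k\|$. Hence $|\alpha_{k+1}|$ has a bound that does not depend on $\bar\alpha$. We choose $\bar\alpha$ larger than this bound and than $|\alpha_0|$.

For exact Hessians, part (3) follows from part (2). For BFGS we have $y_k=Hs_k+O(\|e_k\|\|s_k\|)$, so (3.1) applies. It gives
$$M_{k+1}=\Pi_kM_k\Pi_k-\frac{\Pi_kM_k\hat s_k\hat s_k^TM_k\Pi_k}{1+\hat s_k^TM_k\hat s_k}+O(\|e_k\|),$$
which proves (3.2). In the Frobenius norm, $\|\Pi_kM_k\Pi_k\|_F^2\le\|M_k\|_F^2-\sigma_k^2$. Since $M_k$ is small, it follows that
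$$\|M_{k+1}\|_F\le\big(\|M_k\|_F^2-\tfrac12\sigma_k^2\big)^{1/2}+O(\|e_k\|).$$
As $\sum_{j\le k}\|e_j\|=O(\delta)$, we get $\|M_{k+1}\|=O(\delta)$, which closes the induction. Squaring and summing the last inequality gives $\sum\sigma_k^2<\infty$. ∎

The lemma implies $g_{k+1}=g_k+B_ks_k+O(h_k\|g_k\|)$. Therefore
$$g_{k+1}=\begin{cases}\big(r_{B_k}(u_k)^Ts_k\big)u_k+O(h_k\|g_k\|)&\text{after a sweep},\\O(h_k\|g_k\|)&\text{after a dogleg step}.\end{cases}\tag{3.3}$$
Put $w_k=g_k/\|g_k\|$ and $X_k=(w_k,u_k)$. From now on we identify each unit vector with its negative, and we measure distances accordingly. The objects $T$, $\gamma$ and $\Omega$ respect this identification.

**Theorem 3.1.** *Use rule (G), with exact Hessians or BFGS updates. Fix $(w,u)\in\Sigma$ with $\omega<|w^Tu|<1$ and $\Gamma=\gamma(w,u)\gamma(u,w)>0$. Suppose that Assumption 3.1 holds and that $\operatorname{dist}(X_0,(w,u))\le\delta$. If $\delta$ is small enough, then*
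$$\|g_{k+2}\|/\|g_k\|=\Gamma+O(\delta)\qquad\text{for all }k\ge0.$$
*In particular, the convergence is linear and not superlinear.*

*Proof.* (1) Consider the limiting iteration started at $(w,u)$. It has $Hs_0=g_1-g_0$ and $Hs_1=\pm\Gamma g_0-g_1$. Since $g_0$ and $g_1$ are independent and $\Gamma<1$, the steps $s_0$ and $s_1$ are independent.

(2) Fix small neighbourhoods of $(w,u)$ and $(u,w)$, and suppose that $X_0,\dots,X_k$ lie in them alternately. Then the iterations $j\le k$ are sweeps. Put $w_{-1}=u_0$, so that $u_j=w_{j-1}$. By (3.3),
$$\|g_{j+1}\|/\|g_j\|=\gamma(X_j)+O(\delta),\qquad\operatorname{dist}(w_{j+1},w_{j-1})=O(h_j).\tag{3.4}$$
It suffices to prove that $\sum_{j\le k}h_j=O(\delta)$. Indeed, $X_{k+1}$ is then within $O(\delta)$ of the appropriate one of $(w,u)$ and $(u,w)$. So the induction continues, and (3.4) gives the theorem. For exact Hessians the required bound follows from Lemma 3.1.

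(3) Consider BFGS updates, and let $1\le j<k$. By part (1), $|\hat s_j^T\hat s_{j-1}|\le\bar c$ for a constant $\bar c<1$.

By (2.2), $\hat s_j$ is a smooth function of $(X_j,B_j)$. By (3.2), $B_{j+1}-B_j=O(h_j)$. Together with (3.4), these facts give
$$\operatorname{dist}(\hat s_{j+1},\hat s_{j-1})=O(h_j+h_{j-1}).$$
Formula (3.2) also gives $M_j\hat s_{j-1}=O(\sigma_{j-1}^2+\|e_{j-1}\|)$ and
$$M_{j+1}\hat s_{j-1}=\Pi_jM_j\hat s_{j-1}-(\hat s_j^T\hat s_{j-1})\Pi_jM_j\hat s_j+O(\sigma_j^2+\|e_j\|).$$
Combining these estimates with $\|M_{j+1}\|=O(\delta)$, we obtain
$$\sigma_{j+1}\le\bar c\,\sigma_j+O\big(\delta(\sigma_j+\sigma_{j-1})+\|e_{j-1}\|\big).$$
Since $\sigma_0$ and $\sigma_1$ are $O(\delta)$, summation gives $(1-\bar c-O(\delta))\sum_{j\le k}\sigma_j=O(\delta)$. ∎

This theorem applies to ADCTR itself whenever $\nabla^3f(x_*)\ne0$. To see this, note that $\vartheta_k$ is a root of $p_0\vartheta^2+2(f_k-f_{k+1})\vartheta+p_1$. At $\vartheta=1$ this polynomial equals
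$$\tfrac16\nabla^3f(x_*)[s_k,s_k,s_k]+o(1)\|s_k\|^3,$$
where $o(1)\to0$ as $\delta\to0$. For almost every $(w,u)$, the cubic form is nonzero at both step directions $G(u)^{-1}w$ and $G(w)^{-1}u$. For small $\delta$ we then have $\alpha_k\ne0$ for all $k\ge1$. If also $\alpha_0\ne0$, the two algorithms coincide.

We turn to rule (S). The secant equation now makes $B_k$ accurate in the direction $u_k$, and this links the algorithm to the map $T$.

**Lemma 3.2.** *Use rule (S), and suppose that Assumption 3.1 holds with $\delta$ small. Put $h_k'=\|e_k\|$ for exact Hessians, and $h_k'=h_k+\|e_{k-1}\|$, $k\ge1$, for BFGS updates. If iteration $k$ is a sweep, then*
$$\frac{\|g_{k+1}\|}{\|g_k\|}=\gamma(X_k)+O(h_k').$$
*If in addition $g_{k+1}\ne0$, then*
$$\operatorname{dist}(X_{k+1},TX_k)=O\Big(h_k'\frac{\|g_k\|}{\|g_{k+1}\|}\Big).$$

*Proof.* In both cases $(B_k-H)s_k=O(h_k'\|s_k\|)$ and $(B_k-H)u_k=O(h_k')$. For BFGS, the second bound follows from $B_ks_{k-1}=y_{k-1}$. Hence
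$$r_{B_k}(u_k)=r(u_k)+O(h_k'),\qquad G(u_k)s_k=-g_k+O(h_k'\|g_k\|).$$
Both claims follow from these relations and (3.3). ∎

**Theorem 3.2.** *Use rule (S) with exact Hessians and $\omega=0$. Let $K$ be a compact subset of the set $\Omega$ of Theorem 2.3. There are $\delta>0$ and $C_1\ge1$ such that, if Assumption 3.1 holds and $X_0\in K$, then*
$$C_1^{-1}\Big(\frac{\lambda_1}{\lambda_2}\Big)^k\le\frac{\|g_{k+1}\|}{\|g_k\|}\le C_1\Big(\frac{\lambda_1}{\lambda_2}\Big)^k\qquad\text{for all }k\ge0.\tag{3.5}$$

*Proof.* Let $K'\subset\Omega$ be a compact neighbourhood of $K$. Let $C$ be its constant in (2.16), and put $C_1=2C$. Let $\Lambda$ be a Lipschitz constant of $T^{-1}$. Define
$$Y_k=T^{-k}X_k,\qquad b_k=C_1^k\rho^{k(k-1)/2}.$$
We show by induction that $Y_k\in K'$ and $\|g_k\|\le b_k\|g_0\|$.

Suppose that this holds up to $k$. Since $X_k=T^kY_k$, the bounds (2.16) show that iteration $k$ is a sweep and that $C^{-1}\rho^k\le\gamma(X_k)\le C\rho^k$. Moreover $h_k'=O(b_k\delta)$, and $\sup_kb_k\rho^{-k}<\infty$.

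For small $\delta$, Lemma 3.2 therefore gives (3.5) at the index $k$, and hence $\|g_{k+1}\|\le b_{k+1}\|g_0\|$. It also gives
$$\operatorname{dist}(Y_{k+1},Y_k)\le\Lambda^{k+1}\operatorname{dist}(X_{k+1},TX_k)=O(\Lambda^{k+1}\rho^{-k}b_k\delta).$$
The series $\sum_k\Lambda^{k+1}\rho^{-k}b_k$ converges. Thus $Y_{k+1}$ is within $O(\delta)$ of $X_0$, and it lies in $K'$. ∎

Suppose that $x_0$ is drawn uniformly from the ball of radius $\delta$ about $x_*$, and that $u_0$ is drawn uniformly and independently from the sphere. Then $X_0$ is within $O(\delta)$ of $(He_0/\|He_0\|,u_0)$, whose law is absolutely continuous and independent of $\delta$. Since $\Omega$ is open and has full measure, the probability that (3.5) holds for some $C_1$ tends to one as $\delta\to0$.

The slow orbits of Theorem 2.2 have $c_k\to0$, so a positive tolerance removes them. Such a tolerance is natural for another reason too: the constant in the predicted reduction bound of [1] degenerates as $a_k$ becomes orthogonal to $g_k$.

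**Theorem 3.3.** *Use rule (S) with any $\omega\in(0,1)$, and with exact Hessians or BFGS updates. Suppose that Assumption 3.1 holds with $\delta$ small. Then, for every $u_0$, the algorithm either stops at $x_*$ or satisfies*
$$\lim_{k\to\infty}\|x_k-x_*\|^{1/k}=0.$$

*Proof.* Suppose that the run is infinite, and fix $N\ge1$. We claim that
$$Q_N:=\limsup_{k\to\infty}\frac{\|g_{k+N}\|}{\|g_k\|}\le\Big(\frac{2\lambda_p^2}{\lambda_1^2\omega^2N}\Big)^{N/2}.\tag{3.6}$$
We may assume that $Q_N>0$. Take a subsequence of indices $k$ that realizes $Q_N$ and along which $X_k$ converges to some $X$.

All one-step ratios are bounded above by Lemma 3.1. Along the subsequence, each of the $N$ ratios $\|g_{k+j+1}\|/\|g_{k+j}\|$, $0\le j<N$, is therefore bounded away from zero. By (3.3) and $h_k\to0$, these $N$ iterations are sweeps for large $k$.

Lemma 3.2 now gives $X_{k+j}\to T^jX$. Hence $Q_N=\prod_{j<N}\gamma_j$, where $\gamma_j=\gamma(T^jX)$. The test in Step 2 gives $|c_j|\ge\omega$ for $j<N$ along the orbit of $X$. By (2.5) and Lemma 2.2,
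$$\lambda_1^2\omega^2\sum_{j<N}\gamma_j^2\le\sum_{j<N}\beta_j^2c_j^2\le2\lambda_p^2.$$
The inequality of arithmetic and geometric means yields (3.6).

Finally, $\limsup_k\|g_k\|^{1/k}\le Q_N^{1/N}$ for every $N$. Let $N\to\infty$ and use $\|e_k\|\asymp\|g_k\|$. ∎

The tolerance alone does not produce this improvement, since Theorem 3.1 holds for every $\omega<1$.

## 4. A numerical example

We illustrate Section 2 with $H=\operatorname{diag}(1,4)$. Let $\xi_k$ be the slope of $u_k$, and let $\xi_{-1}$ be the slope of $g_0$. Direct calculation from (2.3) gives
$$\frac{\|g_{k+1}\|}{\|g_k\|}=\frac{3|\xi_k(4\xi_k-\xi_{k-1})|}{(1+4\xi_k^2)(4+\xi_k^2)}\sqrt{\frac{1+\xi_k^2}{1+\xi_{k-1}^2}}.$$
Rule (G) gives $\xi_{k+1}=\xi_{k-1}$, while rule (S) gives
$$\xi_{k+1}=\frac{\xi_{k-1}(1+5\xi_k^2+\xi_k^4)-3\xi_k^3}{4+5\xi_k^2+4\xi_k^4+3\xi_{k-1}\xi_k}.$$
Table 1 evaluates these formulas for $\xi_{-1}=-\frac12$ and $\xi_0=1$.

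**Table 1.** The factors $\|g_{k+1}\|/\|g_k\|$, to two significant digits.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| (G) | 0.68 | 0.42 | 0.68 | 0.42 | 0.68 | 0.42 | 0.68 | 0.42 | 0.68 | 0.42 | 0.68 |
| (S) | 0.68 | 0.46 | 0.59 | 0.45 | 0.45 | 0.31 | 0.17 | 0.058 | 0.017 | 0.0042 | 0.0011 |

Under (G) the two-step factor is always $\Gamma=243/850$. Under (S), after a short transient, each factor is about a quarter of the preceding one. This agrees with $\rho=1/4$.

## 5. Conclusions

The direction of the horizon vector is not fixed by interpolation, yet it decides the local speed of the alternating direction method. The previous gradient holds the iteration in a linearly convergent two-cycle. The previous step, which costs no more, steers the splitting toward the lowest eigenspace of the Hessian, where one sweep is exact.

Our results for general $f$ are local, and they assume that $B_0$ is close to the Hessian. The two-sided rate (3.5) is proved only for exact Hessians. For BFGS updates we have proved R-superlinear convergence with a positive tolerance, and the exact rate remains open. We have not compared the two rules on a collection of test problems.
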